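# Community Detection in Dynamic Networks over Arbitrary Sets of Timestamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which groups of nodes in a dynamic network keep to themselves, and when, if their active timestamps need not form an interval? With $n$ nodes and $T$ snapshots there are $2^T$ periods to consider. We show that one quasi-polynomial list of node sets serves all of them. Weigh each node by its peak volume, and fix $\varepsilon,\delta>0$. In randomized time $n^{O(\log 2T)}$ we list a proxy for every set $C$ that holds at least a $\delta$ share of the weight. In every snapshot at once, the proxy has the volume of $C$ and a cut within the square-root bound known for a single graph, both up to an additive $\varepsilon$ times the weight of $C$. The bound depends on neither $n$ nor $T$. Lists of size $n^{\Omega(\log T)}$ are necessary when $T=n$.

For networks whose node volumes do not change, we also determine the cost of finding the $pT$ snapshots with the smallest aggregated spectral gap, up to a factor $4$ and an additive $\varepsilon$. Time $n^{O(1+Q)}\mathrm{poly}(T)$ suffices, where $Q=\varepsilon^{-1}\ln(1/p)$. For small $\varepsilon$ and $p\le1/8$, this exponent is optimal up to a factor $O(\log^2Q)$ under Gap-ETH.

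## I. Introduction

*Can a community be found when neither its members nor its schedule are known?* DiTursi, Ghosh and Bogdanov [1] search for a node set and a time interval of lowest conductance. Contiguity leaves them $O(T^2)$ aggregated graphs, which they prune with spectral bounds. Yet their motivating examples tend to recur. A botnet wakes up repeatedly, a team has many deadlines, and commuters return every working morning.

Such communities can be invisible on intervals. Split the nodes into halves $C$ and $\bar C$. Let odd snapshots be perfect matchings within the halves, and even snapshots perfect matchings across them. One snapshot has exponentially many sets of conductance zero, so it does not identify $C$. On every longer interval, $C$ has conductance at least $1/3$. Aggregating the right snapshots can reveal $C$, but an irregular schedule leaves exponentially many choices.

Knowing the schedule does not remove all difficulty. A cut that is sparse in the aggregate may be dense in some of the aggregated snapshots. Standard rounding controls each snapshot only in expectation, and a union bound then loses a factor $T$.

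We address both difficulties with *PROfile, COndition and Round* (PROCOR). It enumerates the possible time courses of a community's cut and volume, and turns each into a single node set. The contributions are:

- **One list for all schedules.** In any dynamic network, PROCOR lists a proxy for every set with at least a $\delta$ share of the peak volume (Theorem 2). In particular, suppose that node volumes are constant in time and that the set holds at most half of the volume. If it has conductance $\phi_t$ at time $t$, its proxy has conductance $O(\sqrt{\phi_t\log(2/\delta)}+\varepsilon)$ for every $t$. The time is $n^{O(\log 2T)}$ for fixed $\varepsilon,\delta$, and this is optimal for $T=n$ (Theorem 5).
- **Rounding in many graphs at once.** The main tool shows that, for fixed $\varepsilon,\delta$, conditioning on $O(\log 2T)$ nodes makes Gaussian rounding concentrate on any $T$ Lipschitz statistics simultaneously (Theorem 1).
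- **The cost of an unknown schedule.** For constant node volumes, we give upper and conditional lower bounds with nearly the same exponent $\varepsilon^{-1}\log(1/p)$ (Theorems 4 and 6). Under ETH, quasi-polynomial time and the additive error are both unavoidable.

## II. Related work

**Temporal communities:** The method of [1] considers intervals and has no approximation guarantee. Spectral methods for temporal cuts [2, 3] follow partitions that change over time. Other recent notions of temporal conductance concern the voter model [4] and bipartite community search [5]. We keep the membership fixed and leave the schedule unrestricted.

**Static sparse cuts:** Suppose a set with volume share $\delta$ has conductance $\phi$. Raghavendra, Steurer and Tetali [6] find a set of share $O(\delta)$ and conductance $O(\sqrt{\phi\log(1/\delta)})$. This is optimal under the Small-Set Expansion Hypothesis [7]. We obtain this bound, plus an additive error, in all snapshots together.

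**Simultaneous cuts:** Minimizing the largest of $T$ given costs of an $s$–$t$ cut is hard to approximate within $\log^{1-\zeta}T$ for every $\zeta>0$ [8]. When the costs count the cut edges at each node, an $O(\sqrt n)$-approximation is given in [9]. Closest to our rounding is the simultaneous Max-Cut algorithm of Bhangale et al. [10], which handles a constant number of graphs with unrelated degrees. Like them, we use conditioning [11, 12] and the rounding of Raghavendra and Tan [12]. The entropy argument for conditioning on members resembles one in [13]. The exponential concentration in Theorem 1 is the new step.

**Hedge connectivity:** Deleting the fewest snapshots so that the aggregate becomes disconnected is the zero-cut analogue of our problem. Ghaffari, Karger and Panigrahi [14] solve it in quasi-polynomial time, and Jaffke et al. [15] prove a nearly matching lower bound. Our reduction borrows their product structure with a sink. It also uses clause–assignment tests [16] and codeword fingerprints [17]. It adds a spectral gap and the dependence on $\varepsilon$.

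**Covering quadratic forms:** Lemma 1 is a known compression principle for quantum states [18, 19], applied to graph matrices. Theorem 4 applies subsampling as in [20]. We include their short proofs and claim neither technique.

## III. Problem definition

A dynamic network has a set $V$ of $n\ge2$ nodes and symmetric weights $w_t(u,v)\ge0$ for $t=1,\dots,T$. Loops are allowed. Put
$$vol(C,t)=\sum_{u\in C,\,v\in V}w_t(u,v),\qquad cut(C,t)=\sum_{u\in C,\,v\notin C}w_t(u,v).$$
A *schedule* $\tau$ is any nonempty set of timestamps. Volumes and cuts over $\tau$ are sums over $t\in\tau$, and
$$\phi(C,\tau)=\frac{cut(C,\tau)}{\min(vol(C,\tau),vol(\bar C,\tau))},$$
with value $\infty$ if the denominator vanishes. We do not require $C$ to be connected. A normalization by duration, as in [1], can be handled by treating each value of $|\tau|$ separately.

**Problem 1. [Lowest recurrent conductance community]** Given $k$, find $C$ and $\tau$ with $|\tau|=k$ that minimize $\phi(C,\tau)$. Denote the minimum by $\phi^*$.

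One may prefer another objective, such as the worst snapshot of $\tau$ or a periodic schedule. The next problem does not commit to one.

The *peak volume* of a node is $\pi_u=\max_t vol(u,t)$, which we assume is positive. Write $\pi(C)=\sum_{u\in C}\pi_u$. The network is *steady* if $vol(u,t)=\pi_u$ for all $u$ and $t$. Let
$$H_t(a)=a\ln\frac{e\cdot vol(V,t)}{a},\qquad H_t(0)=0.$$
A set $C'$ is an *$\varepsilon$-proxy* of $C$ if, for every $t$,
$$|vol(C',t)-vol(C,t)|\le\varepsilon\,\pi(C),\tag{1}$$
$$cut(C',t)\le c_0\sqrt{cut(C,t)\,H_t(vol(C,t))}+\varepsilon\,\pi(C).\tag{2}$$
Here $c_0$ is the absolute constant of Lemma 3.

**Problem 2. [Candidate list]** Given $\varepsilon$ and $\delta$, find a list that contains an $\varepsilon$-proxy of every $C$ with $\pi(C)\ge\delta\,\pi(V)$.

## IV. Methods

We first reduce the unknown community to a short list of profiles (Sec. IV-B), and then round each profile (Sec. IV-C). Sec. IV-D combines these steps to solve Problem 2. Sec. IV-E treats Problem 1 in steady networks.

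### A. Preliminaries

As is customary, we describe semidefinite programming, eigenvector computation and Gaussian sampling in exact arithmetic. Running times omit factors polynomial in the bit length of the weights.

**Spectral tools.** Let $\lambda(\tau)$ be the second smallest eigenvalue of the normalized Laplacian of the graph aggregated over $\tau$. By Cheeger's inequality [21], every $C$ has $\phi(C,\tau)\ge\lambda(\tau)/2$, and a sweep finds a set with conductance at most $\sqrt{2\lambda(\tau)}$.

We use the following matrix Chernoff bound [22]. If $Y_1,\dots,Y_s$ are independent $n\times n$ matrices with $0\preceq Y_i\preceq RI$ and mean $I$, then $\frac1s\sum Y_i\succeq\frac12I$ except with probability $ne^{-s/(8R)}$.

**Gaussian tools.** An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. It deviates from its mean by more than $z$ with probability at most $2e^{-z^2/(2\ell^2)}$ [23]. For a standard normal $g$ and $m=\Pr[g\ge|\theta|]$, the usual tail estimates give
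$$e^{-\theta^2/2}=O\big(m\sqrt{\ln(e/m)}\big).\tag{3}$$

**Normalization.** In Secs. IV-B and IV-C, $\pi$ is any positive vector with $\pi_u\ge vol(u,t)$ for all $u,t$. All weights are scaled so that $\pi(V)=1$, and the mass $\mu=\pi(C)>0$ is known exactly. Let $\Lambda=\ln(e/\mu)$ and $h(x)=x\ln(e/x)$. The function $h$ is concave and increasing on $[0,1]$. For vectors indexed by nodes, the norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are weighted by $\pi$.

### B. Enumerating temporal profiles

A *profile* is a sequence $(a_t,b_t)_{t\le T}$ of proposed volumes and cuts. Both quantities are bounded quadratic forms in one unit vector, so few profiles are needed.

**Lemma 1. [Few profiles]** For $0<\varepsilon'\le1$, one can enumerate at most $(4T+1)^{16\ln n/\varepsilon'^2}$ profiles, each in time $\mathrm{poly}(n,T,1/\varepsilon')$, with the following property. For every $C$ of mass $\mu$, one of them satisfies $|a_t-vol(C,t)|\le\varepsilon'\mu$ and $|b_t-cut(C,t)|\le\varepsilon'\mu$ for all $t$.

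*Proof.* See the Appendix.

### C. Rounding a profile in all snapshots

Think of $x_u$ as the probability that $u\in C$, and of $Y_{uv}$ as the probability that $u,v\in C$. Thus $Y$ is symmetric and $Y_{uu}=x_u$. Put $\Sigma=Y-xx^\top$ and $d_{uv}=x_u+x_v-2Y_{uv}$. The pair $(x,Y)$ is *feasible* for a profile if:

- **(R1)** $\Sigma\succeq0$, and $0\le Y_{uv}\le x_u$ for all $u,v$.
- **(R2)** $\sum_u\pi_ux_u=\mu$, and $\sum_v\pi_vY_{uv}=\mu x_u$ for all $u$.
- **(R3)** $|\sum_u vol(u,t)x_u-a_t|\le\varepsilon'\mu$ and $\sum_{\{u,v\}}w_t(u,v)d_{uv}\le b_t+\varepsilon'\mu$ for all $t$.

The *level-$r$ program* has a variable $y_A$ for each node set $A$ of size at most $r+2$, with $y_\emptyset=1$. For each $|Z|\le r$ it requires feasibility of
$$x^Z_u=y_{Z\cup\{u\}}/y_Z,\qquad Y^Z_{uv}=y_{Z\cup\{u,v\}}/y_Z.$$
Here $\Sigma\succeq0$ is written as $\left(\begin{smallmatrix}1&x^\top\\x&Y\end{smallmatrix}\right)\succeq0$, and all constraints are multiplied by $y_Z$. This is a semidefinite program of size $n^{O(r)}T$. If $C$ matches the profile as in Lemma 1, then $y_A=\mathbf 1[A\subseteq C]$ is a solution.

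By (R2), $P_{uv}=\pi_u\pi_vY_{uv}/\mu^2$ is a probability distribution whose two marginals are $q_u=\pi_ux_u/\mu$. Let $I(x,Y)=KL(P\,\|\,q\otimes q)$ be its mutual information.

**Lemma 2. [Conditioning]** Let $0<I_0\le1$ and $r=\lceil\Lambda/I_0\rceil$. Given a level-$r$ solution, greedy selection finds $Z$ with $|Z|\le r$, $y_Z>0$ and $I(x^Z,Y^Z)\le I_0$.

*Proof.* See the Appendix.

We round a feasible pair as in [12]. Nodes with $x_u=1$ enter the set $S$, and nodes with $x_u=0$ do not. For the others, draw jointly Gaussian standard normals $g_u$ with correlations $\rho_{uv}=\Sigma_{uv}/\sqrt{\Sigma_{uu}\Sigma_{vv}}$. Put $u$ in $S$ if $g_u\ge\theta_u$, where $\Pr[g_u\ge\theta_u]=x_u$.

**Lemma 3. [Expected cut]** There is an absolute constant $c_0$ such that, for every $t$,
$$\mathbb E\,cut(S,t)\le c_0\sqrt{\Big(\sum_{\{u,v\}}w_t(u,v)d_{uv}\Big)\,H_t\big(\mathbb E\,vol(S,t)\big)}.$$

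*Proof.* See the Appendix.

A variance bound would control $T$ snapshots only after polynomially many conditionings in $T$. The next theorem needs logarithmically many. Its error is proportional to $\mu$, so it also applies to small communities.

**Theorem 1. [Simultaneous concentration]** Let $F_1,\dots,F_J:[0,1]^V\to\mathbb R$ be $1$-Lipschitz for $\|\cdot\|_1$, and let $0<\xi\le1/2$. Suppose that $(x,Y)$ satisfies (R1), (R2) and
$$I(x,Y)\le I_0:=\frac{\xi^{10}}{24\Lambda^2\ln(8J)}.$$
Then with probability at least $1/2$, all $i$ satisfy $|F_i(\mathbf 1_S)-\mathbb EF_i(\mathbf 1_S)|=O(\xi\mu)$. The implied constant is absolute.

*Proof.* See the Appendix.

### D. PROCOR: PROfile, COndition and Round

Algorithm 1 takes $\xi$ to be a small absolute constant times $\varepsilon$. Steps 1–2 make the mass of the unknown community one of polynomially many values. Steps 3–6 apply the preceding results.

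> **Algorithm 1: PROCOR**
>
> **Require:** a dynamic network, $\varepsilon$, $\delta$.
> **Ensure:** a list $\mathcal C$ of node sets.
>
> 1. For each node $u^*$ and each $j\in\{1,\dots,n^2\}$, do Steps 2–6.
> 2. Round all peak volumes up to multiples of $\pi_{u^*}/n$, and let $\mu$ be $j$ such units. Rescale to total mass $1$. Skip this choice unless $\delta/2\le\mu\le1$.
> 3. For each profile of Lemma 1 with $\varepsilon'=\xi^3/\Lambda$, do Steps 4–6.
> 4. Solve the program of level $\lceil\Lambda/I_0\rceil$, with $I_0$ as in Theorem 1 for $J=2T$. Skip the profile if there is no solution.
> 5. Find $Z$ by Lemma 2.
> 6. Round $(x^Z,Y^Z)$ independently $2n$ times, and add the sets to $\mathcal C$.

**Theorem 2. [Candidate list]** For every dynamic network and all $\varepsilon,\delta\in(0,1/2]$, PROCOR runs in time
$$n^{O(\varepsilon^{-10}\log^3(2/\delta)\log 2T)}.$$
With probability at least $1-2^{-n}$, its list contains an $\varepsilon$-proxy of every $C$ with $\pi(C)\ge\delta\,\pi(V)$.

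*Proof.* See the Appendix.

The additive error is small when the community is reasonably close to its peak activity, as it is during a burst. Call $C$ *$\beta$-active* on $\tau$ if
$$\beta|\tau|\,\pi(C)\le vol(C,\tau)\le vol(\bar C,\tau).$$
In a steady network, the smaller side of every cut is $1$-active on every schedule.

**Corollary 3. [All schedules at once]** Let $\pi(C)\ge\delta\,\pi(V)$, and let $C'$ be an $\varepsilon$-proxy of $C$. For every $\beta\ge2\varepsilon$ and every $\tau$ on which $C$ is $\beta$-active,
$$\phi(C',\tau)\le2c_0\sqrt{\phi(C,\tau)\ln\frac{e}{\beta\delta}}+\frac{2\varepsilon}{\beta}.$$

*Proof.* See the Appendix.

The same $C'$ serves all schedules, including single timestamps. Suppose $C$ is $\beta$-active with conductance at most $\phi$ in each of $k$ unknown snapshots. Scanning the list then finds a set that meets the corresponding bound in each of $k$ snapshots, with no loss in $k$. The case $k=T$ gives communities that persist throughout the timeline.

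*Complexity analysis:* Step 1 makes $n^3$ choices. Each has $n^{O(\Lambda^2\xi^{-6}\log2T)}$ profiles, and each program has level $O(\Lambda^3\xi^{-10}\log2T)$. Since $\Lambda\le\ln(2e/\delta)$, the stated time follows. If peak volumes differ by at most a polynomial factor, then $\delta=1/\mathrm{poly}(n)$ covers every nonempty set. The time remains quasi-polynomial even for $\varepsilon=1/\mathrm{polylog}(n)$.

### E. Sampling in steady networks

For Problem 1 alone, a simpler method works in steady networks, for communities of any size. It samples a few snapshots, computes the second eigenvector of their average, and keeps the $k$ snapshots on which that vector has the least energy.

**Theorem 4. [Sampling]** Consider a steady network. Let $p=k/T$, $0<\varepsilon\le1$, $Q=\varepsilon^{-1}\ln(1/p)$ and $\lambda^*=\min_{|\tau|=k}\lambda(\tau)$. In time $n^{O(1+Q)}\mathrm{poly}(T)$, one can find with probability at least $2/3$ a pair $(C,\tau)$ with $|\tau|=k$ and
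$$\lambda(\tau)\le4\lambda^*+\varepsilon,\qquad\phi(C,\tau)\le4\sqrt{\phi^*}+\sqrt{2\varepsilon}.$$

*Proof.* See the Appendix.

## V. Lower bounds

### A. Size of the list

The first bound is unconditional. It holds even for balanced communities and whatever the value of $c_0$.

**Theorem 5. [List size]** Let $\varepsilon<1/16$ and $\delta\le1/2$. For infinitely many $n$ there is a steady network with $T=n$ on which every solution of Problem 2 has at least $n^{(1/4-o(1))\log_2T}$ sets.

*Proof.* See the Appendix.

### B. Running time

Finding even one community is hard. We use two standard hypotheses, both for randomized algorithms. ETH [24] states that 3-SAT on $N$ variables needs time $2^{\Omega(N)}$. Gap-ETH [25, 26] states the same for distinguishing satisfiable formulas from those in which every assignment violates a fixed fraction $\gamma>0$ of the clauses.

Fix $c\ge2$. The problem $\mathrm{Gap}_c(\varepsilon)$ asks to distinguish two cases, given a steady network and $k$:

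- **Yes:** some set has conductance at most $\varepsilon^c$ in each of $k$ snapshots.
- **No:** $\lambda(\tau)\ge\varepsilon$ for every schedule of size $k$.

For $\varepsilon<1/16$, Theorem 4 with error $\varepsilon/2$ solves this problem.

**Theorem 6. [Cost of an unknown schedule]** For every $c\ge2$ there are $a,\varepsilon_0>0$ for which the following hold.

1. Assume Gap-ETH. Fix $\varepsilon\le\varepsilon_0$ and $p\le1/8$, and let $Q=\varepsilon^{-1}\ln(1/p)$. Then $\mathrm{Gap}_c(\varepsilon)$ with $k\ge pT$ cannot be solved in time $n^{aQ/\ln^2Q}\mathrm{poly}(T)$.
2. Assume ETH. For fixed $\varepsilon\le\varepsilon_0$ and $\zeta>0$, $\mathrm{Gap}_c(\varepsilon)$ cannot be solved in time $\exp(O(\log^{2-\zeta}(nT)))$.
3. Assume ETH. No quasi-polynomial algorithm for Problem 1 on steady networks guarantees conductance $O((\phi^*)^{2/c})$.

*Proof.* See the Appendix.

## VI. Conclusions

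Dropping contiguity creates exponentially many schedules. Up to an additive error, quasi-polynomially many node sets serve them all with the guarantee available for one static graph. For steady networks, the cost of the spectral search is determined up to logarithmic factors in the exponent, assuming Gap-ETH.

These are worst-case results. PROCOR reads the whole network, and its exponent is too large for direct use. The best dependence on $\varepsilon$ and $\delta$ in Theorem 2 remains open.

## Appendix: Proofs

### Proof of Lemma 1: Few profiles

Let $\Pi=\mathrm{diag}(\pi)$, and let $\mathcal L_t$ be the Laplacian of snapshot $t$. Define
$$A_t=\mathrm{diag}(vol(u,t)/\pi_u),\qquad B_t=\Pi^{-1/2}\mathcal L_t\Pi^{-1/2}.$$
Both have norm at most $2$. The Euclidean unit vector $z=\Pi^{1/2}\mathbf 1_C/\sqrt\mu$ satisfies $z^\top A_tz=vol(C,t)/\mu$ and $z^\top B_tz=cut(C,t)/\mu$.

Let $\kappa=\varepsilon'/8$. Enumerate all sequences of at most $16\ln n/\varepsilon'^2$ matrices from $\{\pm A_t,\pm B_t\}$. For a sequence with sum $W$, put $X=e^{\kappa W}/\mathrm{tr}\,e^{\kappa W}$. Output the profile $a_t=\mu\,\mathrm{tr}(A_tX)$, $b_t=\mu\,\mathrm{tr}(B_tX)$.

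To find a sequence that matches $C$, start with the empty one. While some available $M$ has $z^\top Mz-\mathrm{tr}(MX)>\varepsilon'$, append it. The potential $\ln\mathrm{tr}\,e^{\kappa W}-\kappa z^\top Wz$ starts at $\ln n$ and is nonnegative. By the Golden–Thompson inequality $\mathrm{tr}\,e^{A+B}\le\mathrm{tr}(e^Ae^B)$ and by $e^{\kappa M}\preceq I+\kappa M+4\kappa^2I$, each step lowers it by at least
$$\kappa\varepsilon'-4\kappa^2=\varepsilon'^2/16.$$
So the process stops within the allowed length. ∎

### Proof of Lemma 2: Conditioning

Let $q^Z_u=\pi_ux^Z_u/\mu$. Since $x^Z_u\le1$, the potential $KL(q^Z\|\pi)$ lies in $[0,\ln(1/\mu)]$. Under $P$, the law of the second node given that the first is $z$ equals $q^{Z\cup\{z\}}$. Hence
$$\sum_zq^Z_z\,KL(q^{Z\cup\{z\}}\|\pi)=KL(q^Z\|\pi)+I(x^Z,Y^Z).$$
While the last term exceeds $I_0$, some $z$ with $x^Z_z>0$ raises the potential by more than $I_0$. Add it to $Z$. Starting from $Z=\emptyset$, this can happen at most $\ln(1/\mu)/I_0\le r-1$ times. ∎

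### Proof of Lemma 3: Expected cut

We first show that
$$\Pr[S\text{ separates }u,v]=O\Big(\sqrt{d_{uv}\,(h(x_u)+h(x_v))}\Big).\tag{4}$$
By (R1), $|x_u-x_v|\le d_{uv}\le x_u+x_v$, so $|x_u-x_v|$ is within this bound. If $x_u$ or $x_v$ is $0$ or $1$, that is the separation probability.

Otherwise, replacing $\theta_v$ by $\theta_u$ changes the decision at $v$ with probability $|x_u-x_v|$. For two standard normals with correlation $\rho$, the probability that both exceed $\theta$ has derivative [27]
$$\frac{e^{-\theta^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}$$
in $\rho$, where $\pi$ here is the circle constant. Integrating from $\rho_{uv}$ to $1$ shows that $\theta_u$ separates $g_u$ and $g_v$ with probability $O(e^{-\theta_u^2/2}\arccos\rho_{uv})$.

Represent $\Sigma$ by Gram vectors. Those of $u$ and $v$ have squared distance $d_{uv}-(x_u-x_v)^2$, so their angle is $O(\sqrt{d_{uv}/\Sigma_{uu}})$. Let $m=\min(x_u,1-x_u)$, so that $\Sigma_{uu}\ge m/2$. By (3), the last probability is $O(\sqrt{d_{uv}h(m)})$. Since $h(m)\le h(x_u)$, this proves (4).

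Now sum (4) with weights $w_t(u,v)$ and apply Cauchy–Schwarz. The lemma follows because, by Jensen's inequality,
$$\sum_u vol(u,t)h(x_u)\le H_t\Big(\sum_u vol(u,t)x_u\Big).\qquad∎$$

### Proof of Theorem 1: Simultaneous concentration

We approximate $\mathbf 1_S$ by a Lipschitz function of the underlying Gaussian vector. Set
$$L=\ln(8J),\qquad s=\xi/\sqrt\Lambda,\qquad\lambda_0=\xi^2s^2\mu/L.$$
Then $I_0=\xi^6s^4/(24L)$.

*Step 1: two kinds of correlation.* Any two distributions satisfy
$$KL(P\|P')\ge\sum(\sqrt P-\sqrt{P'})^2\ge\sum\frac{(P-P')^2}{2(P+P')}.$$
Summing over ordered pairs with $x_ux_v>0$, we get
$$\sum\pi_u\pi_v\frac{\Sigma_{uv}^2}{2x_ux_v+\Sigma_{uv}}\le2I_0\mu^2.$$
Call such a pair *strong* if $\Sigma_{uv}>x_ux_v$, and *weak* otherwise. Then
$$\sum_{\rm weak}\pi_u\pi_v\frac{\Sigma_{uv}^2}{x_ux_v}\le6I_0\mu^2,\qquad\sum_{\rm strong}\pi_u\pi_v\Sigma_{uv}\le6I_0\mu^2.\tag{5}$$

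Let $V_1=\{u:x_u>1-\xi\}$. Let $U$ consist of the nodes with $0<x_u\le1-\xi$ and
$$\sum_{v:\,(u,v)\text{ strong}}\pi_v\Sigma_{uv}\le6I_0\mu x_u/\xi.\tag{6}$$
Let $V_0$ contain the remaining nodes. By (5) and (R2),
$$\sum_{V_0}\pi_ux_u\le\xi\mu,\qquad\sum_{V_1}\pi_u(1-x_u)\le2\xi\mu.\tag{7}$$

*Step 2: the spectrum on $U$.* Define $M_{uv}=\sqrt{\pi_u\pi_v}\,\rho_{uv}$ on $U$, and write $M=M_{\rm weak}+M_{\rm strong}$. On $U$ we have $|\rho_{uv}|\le|\Sigma_{uv}|/(\xi\sqrt{x_ux_v})$, so (5) gives
$$\|M_{\rm weak}\|_F^2\le6I_0\mu^2/\xi^2.$$
The matrix $M_{\rm strong}$ is symmetric and nonnegative. By (6), it multiplies each entry of the positive vector $(\sqrt{\pi_ux_u})$ by at most $6I_0\mu/\xi^2\le\lambda_0/2$. Hence its norm is at most $\lambda_0/2$.

By Weyl's inequality, $\lambda_i(M)>\lambda_0$ implies $\lambda_i(M_{\rm weak})\ge\lambda_i(M)/2$. Therefore
$$\sum_{\lambda_i(M)>\lambda_0}\lambda_i(M)\le\frac{4\|M_{\rm weak}\|_F^2}{\lambda_0}\le\xi^2s^2\mu.$$

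Write $g_u=\langle g,e_u\rangle$, with $g$ standard Gaussian and $e_u$ unit vectors. The operator $\sum_U\pi_ue_ue_u^\top$ has the same nonzero eigenvalues as $M$. Let $e'_u$ be the projection of $e_u$ onto its eigenspaces with eigenvalue at most $\lambda_0$. Then
$$\sum_U\pi_u\|e_u-e'_u\|^2\le\xi^2s^2\mu,\qquad\sum_U\pi_ue'_u{e'_u}^{\top}\preceq\lambda_0I.\tag{8}$$

*Step 3: a Lipschitz approximation.* For $u\in U$, let $f_u(z)=\min(1,\max(0,(z-\theta_u)/s))$. Define vectors on $U$ by
$$R_u=f_u(g_u),\qquad R'_u=f_u(\langle g,e'_u\rangle).$$
Let $R''$ be the radial projection of $R'$ onto the $\|\cdot\|_2$-ball of radius $4\sqrt\mu$. Below, squares of vectors are entrywise. We bound three errors.

First, $R_u^2$ differs from $\mathbf 1_S(u)$ only if $g_u\in[\theta_u,\theta_u+s]$. This has probability $O(sx_u\sqrt{\ln(e/x_u)})$: use (3) if $\theta_u\ge0$, and $x_u>1/2$ otherwise. By Cauchy–Schwarz and Jensen,
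$$\sum_u\pi_ux_u\sqrt{\ln(e/x_u)}\le\sqrt{\mu\,h(\mu)}=\mu\sqrt\Lambda.$$
Thus $\mathbb E\|\mathbf 1_{S\cap U}-R^2\|_1=O(\xi\mu)$.

Second, $\mathbb E\|R\|_2^2\le\mu$, and (8) gives $\mathbb E\|R-R'\|_2^2\le\xi^2\mu$. So $\mathbb E\|R'\|_2^2\le4\mu$, and Cauchy–Schwarz gives $\mathbb E\|R^2-R'^2\|_1\le3\xi\mu$.

Third, by (8) the map $g\mapsto R'$ is Lipschitz into $\|\cdot\|_2$ with constant $\sqrt{\lambda_0}/s=\xi\sqrt{\mu/L}$. Since $\mathbb E\|R'\|_2\le2\sqrt\mu$,
$$\|R'^2-R''^2\|_1=(\|R'\|_2^2-16\mu)_+\le4\big(\|R'\|_2-\mathbb E\|R'\|_2\big)^2.$$
By the Gaussian variance bound, this has expectation at most $4\xi^2\mu/L$.

Let $y(g)\in[0,1]^V$ equal $R''^2$ on $U$, one on $V_1$, and zero on $V_0$. The three estimates and (7) give
$$\mathbb E\|\mathbf 1_S-y(g)\|_1=O(\xi\mu).\tag{9}$$
Projection onto a ball is $1$-Lipschitz and $\|R''\|_2\le4\sqrt\mu$. So Cauchy–Schwarz also gives
$$\|y(g)-y(g')\|_1\le\frac{8\xi\mu}{\sqrt L}\,\|g-g'\|.$$

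*Step 4: the union bound.* Each $F_i(y(g))$ is within $12\xi\mu$ of its mean, except with probability $2e^{-L}=1/(4J)$. By (9) and Markov's inequality, $\|\mathbf 1_S-y(g)\|_1=O(\xi\mu)$ except with probability $1/4$. This single event controls the approximation error of every $F_i$. Finally, by (9) the means of $F_i(\mathbf 1_S)$ and $F_i(y(g))$ differ by $O(\xi\mu)$. The total failure probability is at most $1/2$. ∎

### Proof of Theorem 2: Candidate list

The running time was bounded in Sec. IV-D. Fix $C$, and let $u^*$ be its node of largest peak volume. Step 2 at most doubles $\pi(C)$ and $\pi(V)$, and makes $\pi(C)$ an integer number of at most $n^2$ units. So one choice of $j$ has $\mu=\pi(C)\ge\delta/2$ after rescaling. Conditions (1) and (2) are invariant under scaling, so it suffices to prove them with additive error $O(\xi\mu)$.

By Lemma 1 some profile matches $C$, and its program has a solution. Let $(x,Y)$ be the pair found in Step 5. By (R3),
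$$|\mathbb E\,vol(S,t)-vol(C,t)|\le2\varepsilon'\mu,\qquad\sum_{\{u,v\}}w_t(u,v)d_{uv}\le cut(C,t)+2\varepsilon'\mu.$$
On $[0,vol(V,t)]$, the function $H_t$ is increasing, subadditive and at most $h$. With $\varepsilon'=\xi^3/\Lambda$ we have $h(2\varepsilon'\mu)=O(\xi^2\mu)$. Therefore
$$H_t(\mathbb E\,vol(S,t))\le H_t(vol(C,t))+O(\xi^2\mu).$$
Moreover, $cut(C,t)\le\mu$ and $H_t(vol(C,t))\le\mu\Lambda$. Lemma 3 now gives
$$\mathbb E\,cut(S,t)\le c_0\sqrt{cut(C,t)\,H_t(vol(C,t))}+O(\xi\mu).$$

The $2T$ functions $\sum_u vol(u,t)y_u$ and $\sum_{\{u,v\}}w_t(u,v)|y_u-y_v|$ are $1$-Lipschitz, because $vol(u,t)\le\pi_u$. By Theorem 1, each rounding is an $\varepsilon$-proxy with probability at least $1/2$, provided $\xi/\varepsilon$ is a small enough constant. All $2n$ roundings fail with probability at most $4^{-n}$. A union bound over the $2^n$ sets $C$ completes the proof. ∎

### Proof of Corollary 3: All schedules at once

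Let $A=vol(C,\tau)$. The additive errors over $\tau$ sum to at most $\varepsilon A/\beta\le A/2$. By (1), both sides of $C'$ therefore have volume at least $A/2$. The log-sum inequality gives
$$\sum_{t\in\tau}H_t(vol(C,t))\le A\ln\frac{e\cdot vol(V,\tau)}{A}\le A\ln\frac e{\beta\delta}.$$
Sum (2) over $\tau$, apply Cauchy–Schwarz, and divide by $A/2$. ∎

### Proof of Theorem 4: Sampling

The normalized Laplacians $\mathcal N_t$ satisfy $0\preceq\mathcal N_t\preceq2I$ and share the null vector $\sqrt\pi$. The normalized Laplacian of a schedule is their average. Let $\bar{\mathcal N}$ be this average for a schedule $\tau^*$ that attains $\lambda^*$.

One trial draws $s=\lceil24\ln(4n)/\varepsilon\rceil$ timestamps uniformly with replacement and forms the average $\hat{\mathcal N}$. It finds a unit vector $z\perp\sqrt\pi$ minimizing $z^\top\hat{\mathcal N}z$. It returns the $k$ timestamps with the smallest $z^\top\mathcal N_tz$.

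With probability $p^s$ all samples lie in $\tau^*$. Condition on this, and apply the matrix Chernoff bound with $R=3/\varepsilon$ to
$$(\bar{\mathcal N}+\varepsilon I)^{-1/2}(\mathcal N_t+\varepsilon I)(\bar{\mathcal N}+\varepsilon I)^{-1/2}.$$
It gives $\bar{\mathcal N}\preceq2\hat{\mathcal N}+\varepsilon I$ with probability at least $3/4$. Markov's inequality, applied to the optimal vector of $\bar{\mathcal N}$, gives $z^\top\hat{\mathcal N}z\le2\lambda^*$ with probability at least $1/2$. When both hold, the returned schedule has
$$\lambda(\tau)\le z^\top\bar{\mathcal N}z\le4\lambda^*+\varepsilon.$$

Run $\lceil5p^{-s}\rceil=O(T(4n)^{24Q})$ trials and keep the schedule with the smallest $\lambda(\tau)$. If $k=T$, there is only one schedule and no trial is needed. Since $\lambda^*\le2\phi^*$, a Cheeger sweep gives the stated conductance. ∎

### Proof of Theorem 5: List size

Let $V=\mathbb F_2^d\times\mathbb F_2^d\times\mathbb F_2$. For each $u,v\in\mathbb F_2^d$, create two unit-weight matchings, possibly with loops, from the involutions
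$$(x,z,\sigma)\mapsto(x+u,\,z,\,\sigma+z\cdot v),\qquad(x,z,\sigma)\mapsto(x,\,z+u,\,\sigma+x\cdot v).$$
The network is steady, and $T=n=2^{2d+1}$.

A matrix $M\in\mathbb F_2^{d\times d}$ splits $V$ into two equal *sheets*, according to the value of $\sigma+z^\top Mx$. The first matching preserves the sheets if $v=Mu$, and the second does if $v=M^\top u$.

Let $C'$ be a proxy of a sheet of $M$. By (2), each of these matchings changes the membership in $C'$ of at most $\varepsilon n$ nodes. Start at a uniform node and apply a random such matching of each type. The result is an independent uniform node of the same sheet, and membership changes with probability at most $2\varepsilon$. Hence $C'$ differs from a union of sheets in at most $2\varepsilon n$ nodes. By (1), this union is a single sheet.

A nonzero bilinear form equals $1$ on between a quarter and a half of its inputs. So sheets of distinct matrices differ in at least $n/4>4\varepsilon n$ nodes. No proxy serves two matrices, and the list has at least $2^{d^2}$ sets. ∎

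### Proof of Theorem 6: Cost of an unknown schedule

Take a 3-CNF formula with $N$ variables and $k$ clauses. Assume that it is either satisfiable or every assignment violates at least $\gamma k$ clauses. The reduction has positive integer parameters $b$, $\ell$ and $D$.

*Tests.* Let $d=\lceil N/(\ell b)\rceil$. After padding, split the variables into blocks of size $b$, indexed by $(\alpha,j)\in[d]\times[\ell]$. A *test* is a clause together with an assignment to the blocks of its variables that satisfies it. Each test makes three *claims*, one per literal. The claim $(\alpha,j,y)$ says that block $(\alpha,j)$ has value $y$. There is one snapshot per test, so $k\le T\le8^bk$.

*The gadget.* Fix a code $E:\{0,1\}^b\to\{0,1\}^m$ with $m=O(b)$ and distance at least $m/4$. It can be built greedily in time $2^{O(b)}$. Let $\Omega$ be the node set of a complete tree of depth $D$. Every internal node has $2\ell m$ children, labelled by $(j,i,\sigma)\in[\ell]\times[m]\times\{0,1\}$. A node at depth $r$ has mass $\nu=(2\ell m)^{-r}$.

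The graph $\Gamma_{j,y}$ has node set $\Omega$ plus a sink, and two kinds of edges:

- Each child $v$ with label $(j,i,\sigma)$ has an edge of weight $\nu(v)/2$. It leads to the parent of $v$ if $\sigma=E(y)_i$, and to the sink otherwise.
- Each leaf $v$ has a further edge of weight $\nu(v)/2$ to the sink.

Every $v\in\Omega$ has degree at most $\nu(v)$.

*The network.* The nodes are $\Omega^d$, with the product mass $\nu$, and one sink of mass $\nu(\Omega^d)$. The graph of a claim $(\alpha,j,y)$ places a copy of $\Gamma_{j,y}$ on every line in direction $\alpha$, scaled by the product of the masses of the other coordinates. Loops raise each degree to the node's mass. The snapshot of a test is the average of its three claim graphs. The network is steady, and
$$\log n=O(dD\log(2\ell b)).\tag{10}$$

*Satisfiable formulas.* Let $(y_{\alpha,j})$ be a satisfying assignment. Let $C_\alpha\subseteq\Omega$ contain the root and, recursively, those children of its nodes that have a label $(j,i,E(y_{\alpha,j})_i)$. Then $\nu(C_\alpha)\ge1$, and its leaves have total mass $2^{-D}$.

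In $\Gamma_{j,y_{\alpha,j}}$, only edges of the second kind leave $C_\alpha$. Hence $\prod_\alpha C_\alpha$ has conductance at most $2^{-D}$ in each of the $k$ tests that agree with the assignment.

*Formulas far from satisfiable.* Fix any schedule $\tau$ of $k$ tests. Let $\omega_{\alpha,j}(y)$ be the fraction of its $3k$ claims that equal $(\alpha,j,y)$. Define
$$\Delta_\alpha=\sum_j\Big(\sum_y\omega_{\alpha,j}(y)-\max_y\omega_{\alpha,j}(y)\Big).$$
Give each block its most frequently claimed value. A test that agrees with this assignment is determined by its clause, and the assignment satisfies that clause. So at least $\gamma k$ tests of $\tau$ disagree with it, and
$$\sum_\alpha\Delta_\alpha\ge\gamma/3.\tag{11}$$

Fix $\alpha$. Let $\mathcal E_\alpha(f)$ be the Laplacian quadratic form of $\sum_{j,y}\omega_{\alpha,j}(y)\Gamma_{j,y}$, for a function $f$ that vanishes at the sink. Let $\omega_j=\sum_y\omega_{\alpha,j}(y)$, and ignore blocks with $\omega_j=0$. Let $\omega_{ji\sigma}$ be the part of this sum with $E(y)_i=\sigma$.

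A child $v$ of $u$ with label $(j,i,\sigma)$ contributes, through its edges of the first kind,
$$\frac{\nu(v)}2\Big(\omega_{ji\sigma}(f_v-f_u)^2+\omega_{ji(1-\sigma)}f_v^2\Big)\ge\frac{\nu(u)}{4\ell m}\,\frac{\omega_{ji0}\,\omega_{ji1}}{\omega_j}\,f_u^2.$$
The distance of the code gives
$$\sum_i\omega_{ji0}\,\omega_{ji1}\ge\frac m8\Big(\omega_j^2-\sum_y\omega_{\alpha,j}(y)^2\Big)\ge\frac m8\,\omega_j\Big(\omega_j-\max_y\omega_{\alpha,j}(y)\Big).$$
So the children of an internal node $u$ contribute at least $\nu(u)f_u^2\Delta_\alpha/(16\ell)$. A leaf $u$ contributes at least as much through its edge of the second kind. Thus
$$\mathcal E_\alpha(f)\ge\frac{\Delta_\alpha}{16\ell}\sum_u\nu(u)f_u^2.$$

Apply this on every line in every direction, and use (11). Every nonzero function that vanishes at the sink has normalized Rayleigh quotient at least $\gamma/(48\ell)$ in the aggregated graph. Such functions form a subspace of codimension one, so
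$$\lambda(\tau)\ge\frac{\gamma}{48\ell}.$$

*Parameters.* Take $\ell=\lfloor\gamma/(48\varepsilon)\rfloor$ and $D=\lceil c\log_2(1/\varepsilon)\rceil$. The construction is then a reduction to $\mathrm{Gap}_c(\varepsilon)$ that runs in time $\mathrm{poly}(n,T,2^b)$.

1. Take $b=\lfloor\frac13\log_2(1/p)\rfloor$, so that $k\ge pT$ and $\ell b=\Theta(Q)$. By (10), $\log n=O(cN\ln^2Q/Q)$ for large $N$, while $T=\mathrm{poly}(N)$. The supposed algorithm, together with the reduction, takes time $2^{O(ca+c\ln^2Q/Q)N}$. For small enough $a$ and $\varepsilon_0$, this contradicts Gap-ETH.

2. Dinur's theorem [28] converts a 3-CNF formula of size $N_0$ into one of size $N_0\,\mathrm{polylog}\,N_0$ with a constant gap $\gamma$. With the sparsification lemma [24], ETH therefore rules out time $\exp(N^{1-\zeta'})$ for the gap problem, for every $\zeta'>0$. Take $b=\lceil\sqrt N\rceil$. Then $\log(nT)=O(\sqrt N\log N)$, and the claim follows.

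3. Take $b=1$ and $\varepsilon=\gamma/(48N)$, so that $\ell=N$, $d=1$ and $\log(nT)=O(c\log^2N)$. The supposed algorithm returns conductance $O(\varepsilon^2)$ in the Yes case. In the No case every solution has conductance at least $\varepsilon/2$. This decides the gap problem in quasi-polynomial time, contradicting ETH. ∎
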